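# High Connectivity Does Not Prevent Gridlock in Strategyproof and Obedient Route Guidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study route guidance without money in the static model of Serafino et al., where drivers have private destinations and may take any route with spare capacity. A mechanism is *obedient* if no truthful driver gains by leaving her assigned route. Any $n\le K$ trips fit in a $K$-edge-connected network. Nevertheless, for all $K\ge n\ge3$ we construct such a network, with two-way roads, and a set of trips for which every obedient mechanism that is deterministically or universally strategyproof serves only two drivers. With one-way roads and a large enough cost of not being served, obedient mechanisms that are strategyproof in expectation serve a single driver with probability arbitrarily close to 1. For fixed $n\ge3$, the connectivity needed to guarantee service on $N$ nodes is $N/2+O(1)$. Our method also gives a characterization. Every network without ties on which Serial Dictatorship always serves everyone has an extension whose deterministic strategyproof obedient mechanisms are, on the original destinations, exactly the sequential dictatorships.

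## 1 Introduction

A route guidance system depends on its users twice. It needs them to disclose where they are going, and it needs them to follow the routes it suggests. Without tolls, both must be in their own interest. Serafino et al. [10] formalized this as the *traffic assignment problem* (TAP) and studied *strategyproof* (SP) mechanisms for it, mainly Serial Dictatorship (SD) and Random Serial Dictatorship (RSD). They gave approximation guarantees under an assumption on the capacity of detours, and constant lower bounds for general mechanisms.

Such guarantees presuppose that every driver receives a route. For this, [10, Theorem 3] states that SD is feasible for $K$ agents on a $K$-edge-connected network. The statement is false, because a shortest path may cross the same cut many times. One might hope that a better mechanism, or somewhat more connectivity, would repair it. We show that neither does, as long as drivers must be willing to follow their routes.

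Section 2 reviews related work, and Section 3 gives the model and a construction used throughout. In Section 4 we show that, on some two-way networks of arbitrarily high connectivity, deterministic SP obedient mechanisms can be forced to serve only two of $n$ agents (Theorem 1). The number two is tight, and the connectivity of these networks is optimal up to an additive $O(n^2)$ (Theorem 2). The underlying reason is that adding suitable destinations to a network forces every such mechanism to act as a sequential dictatorship. This is an exact characterization when the network has no ties and SD is feasible on it (Theorem 3). It assumes neither Pareto optimality nor non-bossiness.

Section 5 treats randomization. For networks as in Theorem 3 with a common origin, any lower bound on the approximation ratio of SD or RSD transfers, on the extended network, to all obedient mechanisms that are deterministically or universally SP, respectively (Corollary 1). Finally, if one-way roads are allowed and not being served is costly enough, even strategyproofness in expectation leaves all agents but one unserved with probability close to 1 (Theorem 4).

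The Appendix proves two routine lemmas about the construction.

## 2 Related Work

We use the model of [10], which takes the idea of agents reacting to an outcome from Nissim et al. [8]. The lower bounds in [10] are $3$ for deterministic and $11/10$ for universally SP mechanisms. Its upper bounds, $2^n-1$ for SD and $n$ for RSD, rely on the detour assumption, which we do not make.

Caragiannis et al. [4] analyzed SD and RSD for metric facility assignment. For ordinal metric matching, Charikar et al. [5] recently proved lower bounds of $2^n-1$ for deterministic truthful Pareto optimal mechanisms and $2^{\Omega(\sqrt{\log n})}$ for mechanisms that are truthful in expectation. Feasibility is not at issue in these problems.

Dictatorship theorems for indivisible goods typically assume non-bossiness. The closest to ours is due to Pápai [9]: SP, non-bossy rules for assigning bundles that satisfy citizen sovereignty are sequential dictatorships. Babaioff and Manaker Morag [1] characterize SP, non-bossy and neutral rules. The characterization stated in [10] is obtained from [3] for a special family of networks, and assumes Pareto optimality and non-bossiness.

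Our proofs borrow three ideas. Alternating sums over a cube of profiles come from the study of budget balance, as in Walker [11]. We also use a discrete form of Myerson's payment identity [7]. The relabeling in Corollary 1 is an easy case of the symmetrization studied by Bade [2].

## 3 Model and Preliminary Definitions

A *network* is a directed graph $G=(V,E)$ without loops or parallel edges, with positive integer capacities $c$ and positive lengths $w$. It is *$K$-edge-connected* if it stays strongly connected after the removal of any $K-1$ edges. A *road* is a pair of opposite edges with equal length and equal, separate capacities. A network made of roads is *two-way*. Paths are simple, and flows are static, as in the theorems of [10].

There are $n\ge2$ agents. Agent $a_i$ has a public origin $O_i$ and a private destination, her *type*. A mechanism maps the agents' bids to an *allocation* $S$ that respects the capacities. Each agent receives a path to her bid or is left *unserved*.

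A path is *free* for $a_i$ if each of its edges $e$ is used by fewer than $c(e)$ other agents. The cost $cost_i(S,v)$ of an agent of type $v$ is the length of her shortest free path to $v$. If there is none, it is a number $\Lambda$ larger than every path length. The value of $\Lambda$ matters only in Theorem 4. We call capacity 1 *narrow* and capacity $n$ *wide*. Wide edges are always free.

A deterministic mechanism is SP if no agent can lower her cost by bidding something other than her type. A randomized mechanism is *SP in expectation* if this holds for expected costs. It is *universally SP* if it is a distribution over deterministic SP mechanisms.

**Definition 1.** An allocation is *obedient* if each agent receives a shortest free path to her bid, and is unserved only if she has no free path to it. A mechanism is obedient if all its outcomes are.

An allocation that is Pareto optimal for the lengths of the assigned paths is obedient (cf. [10, Theorem 1]). The *approximation ratio* of an obedient mechanism is the worst ratio, over all profiles, of its expected total cost to the least total length of an allocation that serves everyone.

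**Definition 2.** In a *sequential dictatorship* the agents pick in turn. Each takes a shortest path to her bid among the edges not yet full, if there is one. The first agent is fixed, and each later agent is determined by the bids of those who have already picked. SD uses a fixed order, and RSD a uniformly random one.

Sequential dictatorships are SP and obedient. Indeed, an agent cannot affect her predecessors, her pick stays free, and every path that is free for her at the end was available at her turn.

If $K\ge n$, either property alone is compatible with serving everyone. By Edmonds' branching theorem [6], a $K$-edge-connected digraph has $K$ edge-disjoint spanning out-arborescences with any prescribed roots. Routing each agent in her own arborescence is SP, since her bid does not affect the others. An allocation of least total length among those serving everyone is obedient.

### The test network

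Take a network $G$ with origins, a set $\mathcal Q$ of paths of $G$, and a finite set $\Gamma$ of positive numbers. Rescale $G$ so that any two path lengths are equal or differ by at least 2. Let $w(G)$ be the total length of its edges, and put
$$\rho=4(n-1),\qquad \ell=\begin{cases}4n&\text{if all origins coincide,}\\ 4n+w(G)&\text{otherwise,}\end{cases}\qquad Z=10(\ell+w(G)).$$
The *test network* $G^+$ adds the following nodes and roads to $G$.

1. Agent $a_i$ now starts at a new node $h_i$, her *home*. Her *ramp* is a path from $h_i$ to a new node $r_i$, made of one block for each $j\ne i$. This block is a narrow road $e_{ij}$ of length 1, called a *gate*, followed by a wide road of length 3. The ends of blocks, including $h_i$ and $r_i$, are *hubs*.
2. A wide *link* of length $\ell$ joins each home to every other hub. A wide *driveway* of length $\ell$ joins $r_i$ to $O_i$.
3. The *key* is a new narrow road $xy$ of length 1. Each $r_i$ is joined to $x$ by a wide road of length $\ell$.

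For a path $P$ of $G$ starting at $O_j$, let $P^+$ be the ramp and driveway of $a_j$ followed by $P$. Its length is $\rho+\ell+w(P)$.

Finally, each agent $a_j$ gets the *test nodes* in the table. Each is joined to $h_j$ by a wide *bypass* of length $Z$. Each listed route ends with its own wide *exit* road, whose length is chosen to give the stated total.

| Test node | Route from $h_j$ | Total length |
|---|---|---|
| $T_j$ | *key route*: ramp, $r_jx$, $xy$, exit | $Z-1$ |
| $C_{ij}$, for $i\ne j$ | *gate route*: link, $e_{ij}$ (towards $r_i$), exit | $Z-1$ |
| $Y_{ij}^\lambda$, for $i\ne j$ and $\lambda\in\Gamma$ | a key route, and a gate route through $e_{ij}$ | $Z-1$ and $Z-\frac{\lambda}{1+\lambda}$ |
| $Q_{j,P}$, for $P\in\mathcal Q$ starting at $O_j$ | *probe route*: $P^+$, exit | $Z-1$ |

Informally, type $T_j$ wants the key, type $C_{ij}$ wants $a_i$ to stay off her ramp, and type $Y_{ij}^\lambda$ lies between the two. A bid of $a_j$ is *admissible* if it is a node of $G$ or one of her own test nodes. If $G$ is two-way, so is $G^+$.

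**Lemma 1.**

(a) The only paths of length at most $Z$ from $h_j$ to $T_j$, $C_{ij}$ or $Y_{ij}^\lambda$ are the bypass and the listed routes.

(b) Let $P$ be the unique shortest path from $O_j$ to $v$ in a subgraph $H$ of $G$. Every path from $h_j$ to $v$, other than $P^+$, that avoids the edges of $G$ outside $H$ has length at least $w(P^+)+2$.

(c) In an obedient allocation for admissible bids, only $a_i$ and $a_j$ can use $e_{ij}$. Agent $a_j$ does so only if she bids $C_{ij}$ or some $Y_{ij}^\lambda$.

Our examples have a common shape. Call $G$ a *$K$-river* if its nodes split into a west and an east bank such that:

- each bank has more than $K$ nodes, pairwise joined by roads;
- at least $K$ edges lead from each bank to the other;
- all origins equal a west node $s$, from which every west node can be reached by wide edges.

The paths in $\mathcal Q$ will end on the west bank, so no new road will touch the east bank.

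**Lemma 2.** Let $G$ be a $K$-river. Join each new node of $G^+$ to each non-adjacent west node by a wide road of length $2Z$. The result is $K$-edge-connected, and has the same costs and obedient allocations as $G^+$.

It therefore suffices to prove our lower bounds on $G^+$.

## 4 Deterministic Mechanisms

We first state the lower bound. Its proof closes the section.

**Theorem 1.** For all $K\ge n\ge3$ there is a $K$-edge-connected two-way network on $2K+4n^2+7$ nodes, with $n$ agents and a node $t$, such that every deterministic SP obedient mechanism serves exactly two agents when all bid $t$.

The next result shows that there is little room to strengthen this.

**Theorem 2.** On a $K$-edge-connected network with $N$ nodes, SD serves everyone if $K\ge\lfloor N/2\rfloor+n-1$. If the network is two-way and $K\ge2$, SD serves at least two agents.

*Proof.* If an agent is unserved, her predecessors use every edge leaving some nonempty proper set $X$ of nodes. If $|X|\le N/2$, a node of $X$ has at least $K-|X|+1\ge n$ edges leaving $X$. Each of the at most $n-1$ predecessors uses at most one of them, a contradiction. If $|X|>N/2$, use the edges entering a node outside $X$ instead.

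For the second claim, the first agent is always served. Suppose her path uses all edges leaving $X$. There are at least two, so the path re-enters $X$ by some edge. It then also uses the opposite edge, which a simple path cannot do. ∎

Thus, for $n\ge3$, the least connectivity that guarantees an SP obedient mechanism serving everyone lies between $N/2-O(n^2)$ and $N/2+n$. (One extra west node in the construction below handles even $N$.) Such a network has every junction adjacent to about half of all the others.

Theorem 1 comes from the same lemma as the following characterization.

**Theorem 3.** Let $G$ be a network in which no two paths with the same ends have equal length, and on which SD serves everyone for all orders and bids. Build $G^+$ with $\Gamma=\{1\}$ and with $\mathcal Q$ containing all paths. The restrictions to $V^n$ of the deterministic SP obedient mechanisms on $G^+$ are exactly the sequential dictatorships of $G$, with each path $P$ replaced by $P^+$.

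Fix a deterministic SP obedient mechanism on a test network with $1\in\Gamma$. Consider a set $B$ of agents, where each $a_b\in B$ has a specified bid in $V$ and a path $P_b$ of $G$. We call $B$ *settled* if every $a_b\in B$ receives $P_b^+$ whenever the members of $B$ make these bids and the others make admissible bids. The empty set is settled. Let $G_B$ consist of the edges of $G$ that the paths $P_b$ do not fill.

**Lemma 3.** If $B$ is settled and does not contain all agents, there is an agent $a_i\notin B$ with the following property. Let $P\in\mathcal Q$ be the unique shortest path in $G_B$ from $O_i$ to its last node, and let $v$ lie on $P$. Then $B\cup\{a_i\}$ is settled, where $a_i$ has bid $v$ and path $P[O_i,v]$.

*Proof.* The members of $B$ keep their bids throughout, and hence their paths.

*Step 1: choosing $a_i$.* Let every $a_j\notin B$ bid $T_j$. By Lemma 1(a), each receives her key route or her bypass. By obedience and the capacity of the key, exactly one receives her key route. Call her $a_i$.

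*Step 2: $a_i$ keeps the key when the others bid $C_{ij}$.* An *$i$-contest* is a profile in which $a_i$ bids $T_i$ and every other $a_j\notin B$ bids $T_j$, $C_{ij}$ or some $Y_{ij}^\lambda$. Those $a_j$ who do not bid $C_{ij}$ are *rivals*. Let $W\in\{0,1\}$ indicate that $a_i$ receives her bypass, and let $p_j$ indicate that $a_j$ receives her key route. By Lemma 1(a) and obedience:

- (C1) If $W=1$, the gate routes of $a_j$ through $e_{ij}$ are free. If $W=0$, neither these nor her key routes are free.
- (C2) The key routes of a rival $a_j$ are free if and only if $p_j=1$.
- (C3) If there is a rival, then $\sum_j p_j=W$, where the sum is over the rivals.

For (C3), note that nobody else uses a rival's ramp, so an unused key would contradict (C2).

Now use only $\lambda=1$. By (C1), types $C_{ij}$ and $Y_{ij}^1$ both pay less than $Z$ exactly when $W=1$. By SP, switching between these two bids leaves $W$ unchanged. By (C2), types $T_j$ and $Y_{ij}^1$, making either of these two bids, attain their best cost $Z-1$ exactly when $p_j=1$. So switching between these two bids leaves $p_j$ unchanged.

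Let $\omega$ be the value of $W$ in the contest without rivals. We show that $W=\omega$ in every contest, by induction on the number $m$ of rivals. Fix a set of $m\ge1$ rivals and consider its $2^m$ contests. If some rival bids $Y_{ij}^1$, we switch her to $C_{ij}$ and obtain $W=\omega$ by induction. This covers all the contests but one.

In a contest with $W=1$, exactly one rival $a_j$ has the key. Switching her between $T_j$ and $Y_{ij}^1$ gives another contest in which she has the key. This pairs up the contests with $W=1$, so their number is even. Since $2^m$ is even, the remaining contest also has $W=\omega$.

The profile of Step 1 has $W=0$. Hence $\omega=0$.

*Step 3: $a_i$ obtains her probe route.* In the contest without rivals, $a_i$ occupies her ramp and only the members of $B$ use $G$. So her probe route to $Q=Q_{i,P}$ is free. By Lemma 1(b), whenever she bids $Q$ against admissible bids, she receives either this route or her bypass. By SP, she receives the probe route when she bids $Q$ against the bids $C_{ij}$.

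*Step 4: nobody can take it from her.* Change the bids $C_{ij}$, one at a time, to arbitrary admissible bids. Suppose that the change by $a_j$ moves $a_i$ from the probe route to the bypass. Before the change, $e_{ij}$ is full and type $C_{ij}$ pays $Z$. After it, $e_{ij}$ is free for $a_j$ by Lemma 1(c), and this type pays $Z-1$. This contradicts SP.

*Step 5: $a_i$ bids $v$.* Against any admissible bids, $a_i$ can make $P[O_i,v]^+$ free by bidding $Q$. The path $P[O_i,v]$ is the unique shortest path to $v$ in $G_B$, so by Lemma 1(b) every other path to $v$ that could be free for her is longer. By SP and obedience, she receives $P[O_i,v]^+$ when she bids $v$. ∎

*Proof of Theorem 3.* Apply Lemma 3 repeatedly, starting from $B=\emptyset$. The agent it supplies depends only on the bids already fixed. By the assumptions on $G$, she has a unique shortest path in $G_B$ to each node, and she receives it. This is a sequential dictatorship.

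Conversely, take a sequential dictatorship of $G$, extend its choice of the next agent arbitrarily to the new bids, and run it on $G^+$ with fixed tie-breaking. It is SP and obedient. By Lemma 1(b) and induction on the picks, it assigns the paths $P^+$ on $V^n$. ∎

*Proof of Theorem 1.* The west bank of $G$ is $\{s,\alpha,\beta,z_0,z_2,\dots,z_{2K}\}$ and the east bank is $\{t,z_1,z_3,\dots,z_{2K-1}\}$. All origins equal $s$. Let
$$P=(s,z_0,z_1,\dots,z_{2K},\beta,t,\alpha),\qquad P'=(s,z_{2K},z_{2K-1},\dots,z_0,\alpha,t,\beta).$$
Consecutive nodes of $P$ are joined by narrow roads of length 2. The roads $sz_{2K}$ and $z_0\alpha$ are narrow and have length $4K+10$. Every other pair of nodes on the same bank is joined by a wide road of length $12K+26$.

This is a $K$-river on $2K+5$ nodes. Taking $\mathcal Q=\{P,P'\}$ and $\Gamma=\{1\}$ adds $4n^2+2$ nodes.

Since $w(P)=4K+8$, the path $P$ is the unique shortest path from $s$ to $\alpha$. Lemma 3 gives an agent who is settled with bid $t$ and path $P[s,t]$.

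Once these edges are full, $P'$ is the only path from $s$ to $\beta$ made of narrow edges. Its length is $12K+24$, so it is the unique shortest one. Lemma 3 now gives a second agent who is settled with bid $t$ and path $P'[s,t]$.

When everyone bids $t$, these two paths fill every edge from the west bank to the east bank. No other agent can be served. Lemma 2 completes the proof. ∎

## 5 Randomized Mechanisms

Theorem 1 holds with probability 1 for universally SP obedient mechanisms, since it uses the same profile for every deterministic mechanism. Theorem 3 also limits their social cost.

**Corollary 1.** Let $G$ be as in Theorem 3, with a common origin, and let $\varepsilon>0$. Build $G^+$ after scaling $G$ by a large enough factor. Every deterministic SP obedient mechanism on $G^+$ has approximation ratio at least that of SD on $G$, minus $\varepsilon$. Every universally SP obedient mechanism on $G^+$ has ratio at least that of RSD on $G$, minus $\varepsilon$.

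*Proof.* Fix $n$ labeled destinations and a sequential dictatorship. Each assignment of the labels to the agents determines the order in which the labels are routed. This map is a bijection: the first label must belong to the first dictator, which determines the second dictator, and so on.

As the origin is common, the paths depend only on this order. Hence some assignment reproduces any given run of SD, and a uniformly random assignment reproduces RSD. For a distribution over sequential dictatorships, some assignment therefore costs at least as much as RSD in expectation.

Now apply Theorem 3 to a worst profile of $G$. Passing to $G^+$ adds $n(\rho+\ell)<8n^2$ to the cost of the mechanism, and at most this much to the optimum. This term does not depend on the scale of $G$. ∎

Mechanisms that are SP in expectation need not be distributions over SP mechanisms, so they require another argument.

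**Theorem 4.** For all $K\ge n\ge2$ and $\varepsilon>0$ there is a $K$-edge-connected network on $2K+O_{n,\varepsilon}(1)$ nodes, with some one-way edges, $n$ agents and a node $t$, such that the following holds for all sufficiently large $\Lambda$. When all agents bid $t$, every obedient mechanism that is SP in expectation serves exactly one of them with probability at least $1-\varepsilon$.

The number one is tight, because an obedient allocation on a strongly connected network serves somebody.

We first replace the parity argument of Step 2. Consider $i$-contests with $B=\emptyset$. Properties (C1)–(C3) hold in every obedient outcome. From now on, $W$ and $p_j$ denote expectations.

**Lemma 4.** Let $1/\delta$ be a positive integer and $\Gamma=\{\delta,2\delta,\dots,1/\delta\}$. Consider an obedient mechanism on $G^+$ that is SP in expectation. Its value of $W$ when every $a_j\ne a_i$ bids $T_j$ and its value when every $a_j\ne a_i$ bids $C_{ij}$ differ by at most $\kappa_n\delta$, where $\kappa_n$ depends only on $n$.

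*Proof.* Write $Y_{ij}^0=T_j$. Fix a set $J$ of $m\ge1$ rivals, and describe their bids by $\lambda\in(\Gamma\cup\{0\})^J$. By (C1) and (C2), a rival of type $Y_{ij}^\mu$ has expected cost
$$Z-\frac{p_j+\mu W}{1+\mu}.$$

Fix $\lambda_{-j}$, and let $\phi(\mu)=p_j(\mu)+\mu W(\mu)$. Strategyproofness between neighboring types gives
$$\delta W(\mu)\le\phi(\mu+\delta)-\phi(\mu)\le\delta W(\mu+\delta).$$
Sum over $\mu=0,\delta,\dots,\lambda_j-\delta$. The two outer sums differ by at most $\delta$. With the notation $\Delta_jf(\lambda)=f(\lambda)-f(0,\lambda_{-j})$, we obtain
$$\Big|\Delta_jp_j(\lambda)+\lambda_jW(\lambda)-\delta\sum_{\mu<\lambda_j}W(\mu,\lambda_{-j})\Big|\le\delta. \tag{1}$$

The sum in (1) has $\lambda_j/\delta$ terms, so replacing $W$ by $\Delta_jW$ does not change the expression. After this replacement, apply the operators $\Delta_k$ for $k\in J\setminus\{j\}$. Each at most doubles the bound. Then sum over $j$ and use (C3). For $F=(\prod_{k\in J}\Delta_k)W$, this gives
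$$\Big|\Big(1+\sum_j\lambda_j\Big)F(\lambda)-\delta\sum_j\sum_{\mu<\lambda_j}F(\mu,\lambda_{-j})\Big|\le m2^{m-1}\delta .$$
The second term has absolute value at most $(\sum_j\lambda_j)\max|F|$. Evaluating at a maximizer of $|F|$ therefore yields
$$\max|F|\le m2^{m-1}\delta. \tag{2}$$

Next compare the bids $C=C_{ij}$ and $Y=Y_{ij}^{1/\delta}$ of one agent. Type $C$ pays $Z-W$, so $W(C)\ge W(Y)$. Type $Y$ must not gain by bidding $C$, so $1+W(Y)/\delta\ge W(C)/\delta$. Hence this switch changes $W$ by at most $\delta$.

Let $\omega$ be the value of $W$ without rivals. Let $\eta_m$ be the largest $|W-\omega|$ over contests with $m$ rivals and all $\lambda_j\in\{0,1/\delta\}$, so that $\eta_0=0$. For a fixed set of rivals, each of these $2^m$ contests except $\lambda=0$ has $|W-\omega|\le\eta_{m-1}+\delta$. The alternating sum of $W-\omega$ over all of them is $F(1/\delta,\dots,1/\delta)$. By (2),
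$$\eta_m\le2^m(\eta_{m-1}+\delta)+m2^{m-1}\delta .$$
Thus $\eta_{n-1}\le\kappa_n\delta$ for some $\kappa_n$ depending only on $n$. ∎

*Proof of Theorem 4.* Let $P=(z_0,z_1,\dots,z_{2K})$ consist of narrow one-way edges of length 2. Put $s=z_0$ and $t=z_{2K-1}$. The even nodes form the west bank. The odd nodes and one further node $u$ form the east bank. Any two nodes on the same bank are joined by a wide road of length $L=4K+2$, except that $tu$ has length $2L$.

With all origins at $s$, this is a $K$-river, and $P$ is the unique shortest path from $s$ to $z_{2K}$. Call the $K$ edges from west to east *bridges*. Take $\mathcal Q=\{P\}$, and take $\Gamma$ as in Lemma 4 with $n\kappa_n\delta\le\varepsilon/2$.

*Step 1: an agent who bids $t$ or $u$ uses at most one bridge, unless she bids $t$ and follows $P[s,t]$.* Her path does not enter $G$ from a test node, since $z_{2K}$ can be reached by wide edges at cost less than $Z$. So it enters at $s$ and stays in $G$.

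Suppose it uses at least two bridges. No wide edge of $G$ precedes the last bridge, since the direct road from $s$ to that bridge would be shorter. In particular, the path visits $z_1\ne t$. No wide edge follows $z_1$, since the direct road from $z_1$ to her bid would be shorter. Hence she follows $P$, and her bid is $t$.

Say that an agent *causes a gridlock* if she follows $P[s,t]$. For a nonempty set $J$ of indices, let $\sigma(J)$ be the probability of a gridlock when the agents in $J$ bid $t$ and the rest bid $u$. A gridlock fills every bridge, so only the agent who causes it is served. An agent has a free path to $u$ whenever no other agent causes one, because the others then use at most $n-1<K$ bridges.

*Step 2: a single agent bidding $t$.* Let $d_i$ be the probability that $a_i$ receives the key when every $a_j$ bids $T_j$. Then $\sum_id_i=1$. We claim that
$$\sigma(\{i\})\ge d_i-\kappa_n\delta. \tag{3}$$

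By Lemma 4, $a_i$ receives the key against the bids $C_{ij}$ with probability at least $d_i-\kappa_n\delta$. In that event her probe route is free. By SP, she receives the probe route with at least this probability when she bids $Q_{i,P}$.

Now change the bids $C_{ij}$ to $u$, one at a time. By Lemma 1(c), before and after the change by $a_j$, type $C_{ij}$ has expected cost $Z-1$ plus the probability that $a_i$ is on her probe route. By SP, this probability never decreases.

Suppose that $a_i$ has type $t$ and the others bid $u$. Her ramp is always free, by Lemma 1(c), so we omit the common term $\rho+\ell$ from her costs. Let her bid $Q_{i,P}$. If she receives the probe route, her cost is $4K-2$.

If she receives the bypass, nobody uses the bridge into $t$. Indeed, by Step 1 each other agent finds one of the first $K-1\ge n-1$ bridges free, which gives her a path from $s$ of length at most $2L+2$. A path to $u$ whose only bridge enters $t$ has length at least $3L+2$. So in this case $a_i$ has cost at most $L+2$.

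If instead she bids $t$, her cost is $4K-2$ when she causes a gridlock, and at least $L+2$ otherwise. Since $L+2>4K-2$, SP implies (3).

*Step 3: all agents bidding $t$.* Let $R$ be the length of a longest path. Take $J$ with $|J|=k\ge2$. Let $q_i$ be the probability that $a_i$ causes the gridlock in the profile of $J$, so that $\sum_{i\in J}q_i=\sigma(J)$.

In the profile of $J\setminus\{i\}$, agent $a_i$ of type $u$ has expected cost at least $\Lambda\sigma(J\setminus\{i\})$. By bidding $t$, she would have expected cost at most $\Lambda(\sigma(J)-q_i)+R$. Applying SP and summing over $i\in J$ gives
$$(k-1)\,\sigma(J)\ge\sum_{i\in J}\sigma(J\setminus\{i\})-\frac{kR}{\Lambda}.$$
Since $k(k-2)+\frac{k}{k-1}\le k(k-1)$, induction on $k$ yields
$$\sigma(J)\ge\sum_{i\in J}\sigma(\{i\})-\frac{k(k-1)R}{\Lambda}.$$

By (3), the probability of a gridlock when everyone bids $t$ is at least $1-n\kappa_n\delta-n^2R/\Lambda$. This is at least $1-\varepsilon$ once $\Lambda\ge2n^2R/\varepsilon$. The number of new nodes depends only on $n$ and $\varepsilon$, and Lemma 2 provides the connectivity. ∎

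In particular, no obedient mechanism on this network is SP in expectation and always serves everyone, even if $\Lambda=\infty$. Such a mechanism would satisfy its finitely many incentive constraints for all large finite $\Lambda$ as well.

## 6 Conclusions

Connectivity $n$ suffices to serve $n$ drivers under strategyproofness alone or under obedience alone. When both are required and $n\ge3$ is fixed, the worst-case requirement rises to $N/2+O(1)$, which is where SD itself becomes feasible. Below this threshold, almost all drivers can be left without a route.

Our networks are built for the purpose and use widely varying lengths, so they do not contradict the experiments of [10]. We leave open whether a version of Theorem 4 holds on two-way networks, and whether Corollary 1 extends to mechanisms that are SP in expectation.

## A Appendix

### A.1 Proof of Lemma 1

Every road at a test node is longer than $Z/2$, so a path with a test node in its interior is longer than $Z$. We may disregard such paths in (a) and (b). Call a new road *long* if its length is at least $\ell$. A path from $h_j$ that is not an initial segment of the ramp of $a_j$ contains a long road.

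(a) A path from $h_j$ to $y$ ends with $r_k,x,y$ for some $k$. Either it follows the ramp of $a_j$ and has length $\rho+\ell+1$, or its length is at least $2\ell+1\ge\rho+\ell+5$.

Now take a path from $h_j$ to the middle node of the block of $e_{ij}$. If it contains two long roads, its length is at least $2\ell\ge\ell+3$. If it contains only one, that road is a link, and the rest consists of whole blocks and one final edge. So the path is either the link followed by the gate, of length $\ell+1$, or has length at least $\ell+3$.

Thus every unlisted path other than the bypass exceeds a listed route by at least 2. Listed routes have length at least $Z-1$, which proves (a).

(b) The path enters $G$ for the last time by a driveway $r_kO_k$ and then stays in $H$. If the part before this driveway is the ramp of $a_j$, the part after it differs from $P$ and is therefore longer by at least 2.

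Otherwise the path has length at least $2\ell$ on reaching $O_k$. If all origins coincide, the remainder has length at least $w(P)$, and $2\ell=\rho+\ell+4$. If they do not, then $2\ell=\rho+\ell+4+w(G)$. In both cases the total is at least $w(P^+)+4$.

(c) Let $k\ne i$. If $a_k$ bids a node of the form $T$, $C$ or $Y$, the claim follows from (a), because her bypass is free.

Otherwise she bids a node of $G$ or a node of the form $Q$. Let $U$ consist of the middle nodes of blocks, the nodes $x$ and $y$, and all nodes of the form $T$, $C$ or $Y$. Every neighbor of $U$ outside $U$ is a hub. If her path used $e_{ij}$, it would visit a middle node of the ramp of $a_i$, and later a hub, after traveling more than $\ell$. The wide link from $h_k$ to that hub would give a shorter free path, contradicting obedience. ∎

### A.2 Proof of Lemma 2

Remove fewer than $K$ edges. Each bank stays strongly connected, and an edge survives in each direction between the banks. Each new node keeps an edge to the west bank and an edge from it. Hence the network is $K$-edge-connected.

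From any home $h_j$, the wide edges of $G^+$ reach:

- all hubs, middle nodes and $x$ within distance $2\ell$;
- all test nodes within $\ell+Z$;
- all west nodes within $2\ell+w(G)$;
- the node $y$, through $T_j$, at distance less than $2Z$.

So both ends of every added road can always be reached at cost less than $2Z$. Any free path that uses an added road can therefore be shortened, and these roads affect neither costs nor obedient allocations. ∎
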